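# Optimal rates for computable approximations to the first projection-pursuit principal direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the first robust projection-pursuit direction of functional data can be estimated in limited time. The distribution is symmetric about a known centre, satisfies a gap condition, and has a density bounded above and below with respect to a given Gaussian law with eigenvalues of order $j^{-a}$. For the MAD and $Q$ scales, the exact estimator has a polynomial rate. We give a linear-time algorithm, which uses the reference covariance, with rate $(\log n)^{-(a+1)/2}$. No polynomial statistical query method has a better worst-case rate. Neither does any polynomial-time method, if continuous learning with errors requires exponential time. The Croux–Ruiz-Gazen algorithm misses this rate by a factor $\sqrt{\log n}$. For the biweight $M$-scale, the rate $n^{-1/2}$ is attained in polynomial time.

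*MSC:* 62F35, 62H25, 68Q17

*Keywords:* Computational lower bounds; Functional principal components; Projection-pursuit; Robust estimation; Statistical queries

## 1. Introduction

Li and Chen (1985) defined the first robust principal direction as the one that maximizes a robust scale of the projected data. The definition makes sense in a Hilbert space, where Bali et al. (2011) proved consistency without requiring ellipticity. In practice, however, the maximizer is replaced by a numerical approximation. The algorithm of Croux and Ruiz-Gazen (1996, 2005), or *CR algorithm*, tries only the directions of the observations, while the GRID algorithm of Croux et al. (2007) searches successive planes.

Bali and Boente (2014) proved that the CR algorithm is consistent for elliptical distributions. They singled out the covering of the unit sphere as the main computational obstacle, and suggested random directions and a functional GRID algorithm as alternatives. This raises a question about all such proposals: can a computable estimator be as accurate as the exact one?

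We answer this question in the minimax sense, on arbitrarily small density neighbourhoods of a Gaussian process with eigenvalues of order $j^{-a}$, assuming symmetry and a gap condition. For the MAD and $Q$ scales, the exact estimator has error $O(n^{-1/6})$, but the best computable rate is $(\log n)^{-(a+1)/2}$. We attain this rate with a new algorithm that uses the reference covariance. The matching lower bound is unconditional for statistical query algorithms, and holds for all polynomial-time algorithms under a cryptographic assumption. Near Brownian motion, for instance, the optimal rate is $(\log n)^{-3/2}$ and that of the CR algorithm is $(\log n)^{-1}$. The obstacle disappears when the biweight $M$-scale is used.

Section 2 fixes notation, reviews earlier work, and describes the distributions and the models of computation. Section 3 states the optimal rates, and Section 4 treats the $M$-scale. Section 5 discusses the scope of the results. All proofs are in the Appendix.

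## 2. The projection-pursuit estimator and its computation

### 2.1. Preliminaries

Let $\mathcal H$ be a separable Hilbert space, and let $X,X_1,\dots,X_n$ be independent with a law $P$ that is symmetric about $0$. For real independent $Y,Y'\sim F$, we consider three scale functionals $\sigma_{\rm R}(F)$, each multiplied by a constant so that it equals $1$ at $N(0,1)$:

- the MAD, that is, the median of $|Y-\operatorname{med}Y|$;
- the $Q$ scale of Rousseeuw and Croux (1993), that is, the first quartile of $|Y-Y'|$;
- the biweight $M$-scale, that is, $\inf\{s>0:\mathbb E\chi(Y/s)\le1/2\}$, with $\chi(y)=1-(1-y^2)_+^3$.

We call the first two *quantile scales*. Write $\sigma(\alpha)$ for the scale of $\langle\alpha,X\rangle$, and $s_n(\alpha)$ for that of the empirical law of the $\langle\alpha,X_i\rangle$. The target $\phi_{\rm R}(P)$ maximizes $\sigma$ on the unit sphere. The *exact estimator* $\widehat\phi$ is any measurable unit vector that maximizes $s_n$ to within $1/n$. The *CR estimator* $\widehat\phi_{\rm CR}$ maximizes $s_n$ over $\{X_i/\|X_i\|:1\le i\le n\}$. Errors are measured by $\operatorname{dist}(\alpha,\beta)=\min(\|\alpha-\beta\|,\|\alpha+\beta\|)$.

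McCoy and Tropp (2011) showed that maximizing the mean absolute deviation is NP-hard for worst-case data, and gave a constant-factor approximation. Huang et al. (2026) characterized the projections of a high-dimensional Gaussian sample that Lipschitz algorithms can find. Neither result bounds the rate at which a population direction can be estimated.

Our methods are closer to those of learning theory. Diakonikolas et al. (2017) obtained query lower bounds from hidden non-Gaussian directions, and Bruna et al. (2021) related periodic hidden directions to lattice problems. Diakonikolas et al. (2023) used the correlation between thresholds and periodic functions to prove that learning halfspaces is hard. We borrow these ideas, together with the gradient matrices of Diakonikolas et al. (2021). Those papers let the dimension of an isotropic Gaussian grow. Here the covariance is a fixed trace class operator, and the maximum stays uniformly well separated.

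### 2.2. Gaussian neighbourhoods

Fix a Gaussian law $G=N(0,\boldsymbol\Gamma)$ on $\mathcal H$, with eigenfunctions $\phi_j$ and eigenvalues $\lambda_1>\lambda_2\ge\cdots$, where $\lambda_2>0$. Fix also $K>1$ and $0<\kappa\le(\lambda_1-\lambda_2)/20$. For a given scale, $\mathcal P$ is the class of symmetric laws $P$ such that

$$K^{-1}\le dP/dG\le K \tag{1}$$

and, for some unit vector $\phi_{\rm R}(P)$,

$$\sigma^2(\phi_{\rm R}(P))-\sigma^2(\alpha)\ge\kappa\operatorname{dist}^2(\alpha,\phi_{\rm R}(P))\quad\text{whenever }\|\alpha\|=1. \tag{2}$$

Condition (2) plays the role of an eigenvalue gap. In particular, $G\in\mathcal P$ and $\phi_{\rm R}(G)=\phi_1$. The *risk* of an estimator $\widetilde\phi$ is

$$R_n(\widetilde\phi)=\sup_{P\in\mathcal P}\mathbb E\operatorname{dist}(\widetilde\phi,\phi_{\rm R}(P)).$$

### 2.3. Models of computation

An algorithm reads scores $\langle X_i,\phi_j\rangle$, may randomize, and returns finitely many coordinates. We count arithmetic operations and disregard the rounding of real numbers. Whenever running time is at issue, the $\lambda_j$ are assumed to be computable in polynomial time.

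A *$(T,\tau)$-query algorithm* (Kearns, 1998) adaptively chooses at most $T$ measurable functions $g:\mathcal H^2\to[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\mathbb E g(X_1,X_2)$. It may randomize, and its other computations are free. Such queries evaluate projected scales to accuracy $O(\tau)$, so the model covers adaptive grid and random searches that tolerate errors of this size. Let $R(T,\tau)$ be the infimum over these algorithms of the largest expected error, over $P\in\mathcal P$ and all valid answers.

Finally, in the *continuous learning with errors* problem $\mathrm{CLWE}_d$, one observes independent copies of $(Y,\Theta)$, with $Y\sim N(0,\mathbf I_d)$ and $\Theta\in\mathbb R/2\pi\mathbb Z$. One must decide, with success probability at least $2/3$, whether $\Theta$ is uniform and independent of $Y$, or

$$\Theta=\gamma\langle w,Y\rangle+N \pmod{2\pi},\qquad \gamma=\sqrt{8\pi d}. \tag{3}$$

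Here $N$ is independent standard normal noise, and $w$ is a uniform unit vector common to all copies. After rescaling, this is the problem of Bruna et al. (2021) with frequency $2\sqrt d$ and noise parameter $(2\pi)^{-1/2}$. They proved that a polynomial-time solution would give a polynomial-time quantum algorithm for the worst-case lattice problem GapSVP, with a polynomial approximation factor.

## 3. Optimal rates for computable estimators of the first principal direction

We use the following assumption.

**A1.** For some $a>1$, the sequence $j^a\lambda_j$ is bounded away from $0$ and $\infty$.

It holds with $a=2$ for Brownian motion and for the Ornstein–Uhlenbeck model of Bali and Boente (2014). From now on, $c$ and $C$ denote positive constants that depend only on $\boldsymbol\Gamma,K,\kappa$ and the scale. We first give the rates of the existing estimators.

**Proposition 3.1.** *Under **A1**, for each of the three scales,*

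(a) $R_n(\widehat\phi)\le Cn^{-1/6}$;

(b) $R_n(\widehat\phi_{\rm CR})\asymp(\log n)^{-a/2}$.

Thus the CR algorithm is uniformly consistent on $\mathcal P$, without ellipticity. Its rate can be improved.

**Theorem 3.1.** *Assume **A1** and let the scale be a quantile scale. There is an estimator $\widetilde\phi$, depending on $\boldsymbol\Gamma,K,\kappa$ and computable in $O(n)$ operations, such that*

$$R_n(\widetilde\phi)\le C(\log n)^{-(a+1)/2}.$$

*Moreover, $R(T,\tau)\le C\{\log\min(T,1/\tau)\}^{-(a+1)/2}$ whenever $\min(T,1/\tau)\ge2$.*

The next bound requires no assumption on the decay of the eigenvalues.

**Theorem 3.2.** *For a quantile scale, all integers $T,d\ge1$ and all $0<\tau\le1$,*

$$R(T,\tau)\ge\frac{c}{\sqrt{\log(2/\tau)}}\,(\lambda_2\cdots\lambda_{d+1})^{1/(2d)}\left(\frac{\tau^2}{T}\right)^{1/d}.$$

**Corollary 3.1.** *Consider a quantile scale and fix $b_1,b_2>0$.*

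(a) *If $\boldsymbol\Gamma$ has infinite rank, then $n^{\zeta}R(\lceil n^{b_1}\rceil,n^{-b_2})\to\infty$ for every $\zeta>0$.*

(b) *Under **A1**, $R(\lceil n^{b_1}\rceil,n^{-b_2})\asymp(\log n)^{-(a+1)/2}$.*

Part (a) follows by taking $d$ large and fixed. Part (b) follows from Theorem 3.1 and the choice $d=\lceil\log n\rceil$. The same exponent appears for algorithms with unrestricted access to the sample.

**Theorem 3.3.** *Assume **A1**, let the scale be a quantile scale, and let $\widetilde\phi$ be computable in time polynomial in $n$.*

(a) *If $R_n(\widetilde\phi)=o\{(\log n)^{-(a+1)/2}\}$, then $\mathrm{CLWE}_d$ can be solved in time $O(e^{\zeta d})$ for every $\zeta>0$.*

(b) *If $R_n(\widetilde\phi)=O(n^{-\zeta})$ for some $\zeta>0$, then $\mathrm{CLWE}_d$ can be solved in polynomial time.*

Hence, if $\mathrm{CLWE}_d$ requires exponential time, Theorem 3.1 gives the optimal polynomial-time rate up to a constant. Polynomial rates are already excluded if GapSVP with polynomial factors has no polynomial-time quantum algorithm.

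## 4. The biweight M-scale

For the $M$-scale, the CR estimator can be refined by gradient steps. Start at $\alpha=\widehat\phi_{\rm CR}$ and iterate

$$\alpha\leftarrow\frac{\alpha+h\nabla s_n(\alpha)}{\|\alpha+h\nabla s_n(\alpha)\|},\qquad \nabla s_n(\alpha)=\frac{\sum_i\chi'(u_i)X_i}{\sum_i\chi'(u_i)u_i},\qquad u_i=\frac{\langle\alpha,X_i\rangle}{s_n(\alpha)}. \tag{4}$$

The normalizing constant of the scale is absorbed into $\chi$, and the iteration stops if a denominator vanishes.

**Theorem 4.1.** *Assume **A1** and use the biweight $M$-scale. For every sufficiently small fixed $h>0$, the estimator obtained after $\lceil\log^2n\rceil$ steps of (4) has risk $O(n^{-1/2})$.*

Each step takes $O(n)$ vector operations and one univariate scale computation. It does not use $\boldsymbol\Gamma$.

## 5. Concluding remarks

The choice of scale has a computational cost as well as a statistical one. The $Q$ scale is much more efficient than the MAD at the normal law, yet both meet the same logarithmic barrier on $\mathcal P$, and the biweight scale does not. The three targets agree at $G$, although they may differ for non-elliptical laws.

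The lower bounds are minimax statements. The least favourable laws depend on $n$ and have rapidly oscillating densities. The bounds pass to every class containing $\mathcal P$, but they say nothing about exactly elliptical models.

The upper bounds assume (1), (2) and a known centre, and concern only the first direction. The algorithm of Theorem 3.1 serves to identify the optimal rate, and we do not claim that it is practical. Whether that rate can be reached without knowing $\boldsymbol\Gamma$ remains open.

## Appendix. Proofs

By rescaling, we take $\lambda_1=1$. Since the loss is bounded, we may assume that $n$ is large. Write $|\alpha|_\Gamma^2=\langle\alpha,\boldsymbol\Gamma\alpha\rangle$, $\phi_{\rm R}=\phi_{\rm R}(P)$, $\sigma_*=\sup_{\|\alpha\|=1}\sigma(\alpha)$ and $Z_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For the symmetrization, contraction and Gaussian comparison inequalities, see Ledoux and Talagrand (1991).

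Set $(k,p,W)=(1,1/2,X_1)$ for the MAD and $(k,p,W)=(2,1/4,(X_1-X_2)/\sqrt2)$ for $Q$. Let $m_0=\Phi^{-1}((1+p)/2)$. For these scales, $m_0\sigma(\alpha)$ is the $p$-quantile of $|\langle\alpha,W\rangle|$. Under (1), $W$ has a density in $[K^{-2},K^2]$ with respect to $G$.

### A.1. The exact and CR estimators

**Lemma A.1.** *Let $P$ be symmetric and satisfy (1), and let $F_\alpha$ be the distribution function of $\langle\alpha,X\rangle$. In (b) and (c), assume $|\alpha|_\Gamma>0$.*

(a) $c|\alpha|_\Gamma\le\sigma(\alpha)\le C|\alpha|_\Gamma$.

(b) *If $F$ is a distribution function with $F_\alpha(t-\eta)-\Delta\le F(t)\le F_\alpha(t+\eta)+\Delta$ for all $t$, where $\eta\ge0$ and $0\le\Delta\le c$, then $|\sigma_{\rm R}(F)-\sigma(\alpha)|\le C(\eta+\Delta|\alpha|_\Gamma)$.*

(c) *$\sup_t|F_\alpha(t)-F_\beta(t)|\le C|\alpha-\beta|_\Gamma/|\alpha|_\Gamma$, and likewise with $W$ in place of $X$.*

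(d) $|\sigma(\alpha)-\sigma(\beta)|\le C|\alpha-\beta|_\Gamma$.

**Proof.** By homogeneity, take $|\alpha|_\Gamma=1$. The density of $F_\alpha$ lies between $\varphi/K$ and $K\varphi$, which gives (a).

For (b), note that $\sup|F-F_\alpha|\le u:=\Delta+K\eta$. Suppose first that $u$ is below a small constant. The median of $F$ is then $O(u)$. Hence the distribution functions of $|Y-\operatorname{med}Y|$ and $|Y-Y'|$ change by $O(u)$ when $F_\alpha$ is replaced by $F$, and so does $s\mapsto\mathbb E\chi(Y/s)$. Under $F_\alpha$, these monotone functions have derivatives bounded away from zero on compact subsets of $(0,\infty)$. The scale therefore changes by $O(u)$. If $u$ is not small, then $\eta\ge c$. Since $F$ gives mass at least $0.9$ to $[-C-\eta,C+\eta]$, both scales are at most $C\eta$.

For (c), put $s=|\alpha-\beta|_\Gamma$. Under $G$, there is a standard normal pair $(N_1,N_2)$, of length $R$, with $\langle\alpha,X\rangle=N_1$ and $|\langle\alpha-\beta,X\rangle|\le sR$. The two half-spaces can disagree only when $|N_1-t|\le sR$. Splitting according to $l-1\le R<l$ bounds this probability by $\sum_{l\ge1}4sl^2e^{-(l-1)^2/2}\le Cs$. Now use the density bound.

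Part (d) follows from (b) and (c) when $s$ is small, and from (a) otherwise. □

**Lemma A.2.** *For $P\in\mathcal P$, with probability at least $1-C/n$, every unit vector $\alpha$ satisfies*

$$|s_n(\alpha)-\sigma(\alpha)|\le Cn^{-1/4}\max\{\operatorname{dist}(\alpha,\phi_{\rm R}),n^{-1/6}\}^{1/2}.$$

**Proof.** Fix $r=2^ln^{-1/6}\le4$ with $l\ge0$, and put $\eta=r^{1/2}n^{-1/4}\ge n^{-1/3}$. Let $\psi_t$ equal $1$ on $(-\infty,t]$, vanish on $[t+\eta,\infty)$, and be linear in between. Writing $P_n$ for the empirical law, symmetrization and contraction give

$$\mathbb E\sup_{\operatorname{dist}(\alpha,\phi_{\rm R})\le r}|(P_n-P)\psi_t(\langle\alpha,\cdot\rangle)|\le \frac{C}{\sqrt n}+\frac{Cr}{\eta\sqrt n}\le C\eta.$$

By the bounded differences inequality, the supremum exceeds its mean by $\eta$ with probability at most $\exp(-2n^{1/3})$. Take a union bound over $r$ and over $t\in\eta\mathbb Z$ with $|t|\le n+1$. The empirical distribution function of each such projection then lies between $F_\alpha(t-2\eta)-C\eta$ and $F_\alpha(t+2\eta)+C\eta$ for $|t|\le n$. Monotonicity and $P(\|X\|>n-1)\le C\eta$ extend this to all $t$. Apply Lemma A.1(b). For directions with $|\alpha|_\Gamma=0$, both scales vanish almost surely. □

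**Proof of Proposition 3.1.** By (2), $\sigma_*-\sigma(\alpha)\ge c\operatorname{dist}^2(\alpha,\phi_{\rm R})$ for unit $\alpha$. Together with Lemma A.2, this gives (a).

For (b), Lemma A.1(d) yields $\sigma_*-Ct|\beta|_\Gamma\le\sigma(\phi_{\rm R}\pm t\beta)\le\sigma_*\|\phi_{\rm R}\pm t\beta\|$. Letting $t\downarrow0$, we obtain

$$|\langle\phi_{\rm R},\beta\rangle|\le C|\beta|_\Gamma\quad\text{for all }\beta. \tag{A.1}$$

Thus $\phi_{\rm R}$ has bounded norm in the Cameron–Martin space of $G$. Consider the symmetric set

$$\mathcal E=\{x:|x|_\Gamma^2\le Cd^{1-2a},\ \|x\|^2\le Cd^{1-a}\}.$$

Under $G$, the event that $|Z_j|\le(j/d)^a$ for all $j\le d$ has probability at least $e^{-Cd}$. On this event the first $d$ coordinates satisfy both bounds. By Markov's inequality, the remaining coordinates satisfy them with probability at least $1/2$, independently. Hence $G(\mathcal E)\ge e^{-Cd}$.

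The Cameron–Martin formula, Jensen's inequality and (1) now give $P(\sqrt d\,\phi_{\rm R}+\mathcal E)\ge e^{-Cd}$. Choose $d=\lfloor c\log n\rfloor$ so that this exceeds $n^{-1/2}$. With probability at least $1-e^{-\sqrt n}$, some $X_i$ equals $\sqrt d(\phi_{\rm R}+\beta)$ with $|\beta|_\Gamma+\|\beta\|^2\le Cd^{-a}$. By (A.1) and Lemma A.1(d), $\sigma(X_i/\|X_i\|)\ge\sigma_*-Cd^{-a}$. Lemma A.2 then shows that

$$\mathbb P\{\operatorname{dist}(\widehat\phi_{\rm CR},\phi_{\rm R})>C(\log n)^{-a/2}\}\le C/n. \tag{A.2}$$

For the lower bound, take $P=G$, $d=\lceil4\log n\rceil$ and $r^2=\lambda_{d+1}/8$. If $\operatorname{dist}(X/\|X\|,\phi_1)\le r$, then $\sum_{j\ge2}\lambda_jZ_j^2\le4r^2Z_1^2$. This has probability at most

$$\mathbb E\exp\Big(\frac{Z_1^2}{4}-\sum_{j\ge2}\frac{\lambda_jZ_j^2}{16r^2}\Big)\le2^{(1-d)/2}=o(1/n).$$

With probability tending to one, no candidate is therefore within $r$ of $\phi_1$. □

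### A.2. The optimal algorithm

Let $Y$ be a standard normal vector, and let $h_\nu$ be the orthonormal Hermite polynomials, indexed by multi-indices $\nu$ of degree $|\nu|$. For a polynomial $g=\sum g_\nu h_\nu$, write $g^{(l)}=\sum_{|\nu|=l}g_\nu h_\nu$ and

$$\mathbf M(g)=\sum_{l\ge1}l^{-1}\,\mathbb E\{\nabla g^{(l)}(Y)\nabla g^{(l)}(Y)^{\rm T}\}.$$

Then $\operatorname{tr}\mathbf M(g)=\operatorname{var}g(Y)$. Put $|s|_{\mathbf M}^2=s^{\rm T}\mathbf Ms$. The next lemma shows that two vectors of equal length that are close in this seminorm are either close in Euclidean norm or have nearly the same correlation with $g$.

**Lemma A.3.** *If $|s|=|s'|$, $s\ne s'$ and $\psi$ is bounded and measurable, then*

$$\big|\mathbb E\,g(Y)\{\psi(\langle s,Y\rangle)-\psi(\langle s',Y\rangle)\}\big|\le6\{\operatorname{var}\psi(\langle s,Y\rangle)\}^{1/2}\,\frac{|s|\,|s-s'|_{\mathbf M(g)}}{|s-s'|^2}.$$

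**Proof.** Rotate so that $u=(s-s')/|s-s'|$ is the first coordinate vector. Then $s'$ is $s$ with the sign of its first coordinate reversed, and $|u|^2_{\mathbf M(g)}=\sum_{\nu\ne0}\nu_1g_\nu^2/|\nu|$.

Let $\psi_\nu$ be the Hermite coefficients of $\psi(\langle s,Y\rangle)$. The expectation in the statement equals $2\sum_{\nu_1\text{ odd}}g_\nu\psi_\nu$. For $|\nu|=l$, the numbers $\psi_\nu^2$ are proportional to multinomial probabilities with parameters $s_j^2/|s|^2$. Under these probabilities, $\nu_1$ is binomial with parameters $l$ and $q=|s-s'|^2/(4|s|^2)$, so

$$\mathbb E\{\nu_1^{-1};\nu_1\ge1\}\le2\,\mathbb E(\nu_1+1)^{-1}\le2/(lq).$$

Therefore $\sum_{\nu_1\ge1}|\nu|\psi_\nu^2/\nu_1\le(2/q)\operatorname{var}\psi(\langle s,Y\rangle)$. The Cauchy–Schwarz inequality finishes the proof. □

**Lemma A.4.** *Fix $A>0$. Put $w_j=\log\{1+(j/d)^a\}$ and $\mathcal K=\{\nu:\sum_jw_j\nu_j\le(A+1)d\}$. Let $\Pi_{\mathcal K}$ be the $L^2$ projection on the span of $\{h_\nu:\nu\in\mathcal K\}$. Then $|\mathcal K|\le e^{(A+C)d}$. If $\sum_j(j/d)^ax_j^2\le Ad$, then*

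$$\|(I-\Pi_{\mathcal K})e^{i\langle x,Y\rangle}\|_{L^2}\le\min(e^{-d/2},|x|).$$

**Proof.** Since $\int_0^\infty\log(1+t^{-a})\,dt<\infty$,

$$|\mathcal K|\le e^{(A+1)d}\prod_j(1-e^{-w_j})^{-1}=e^{(A+1)d}\prod_j\{1+(d/j)^a\}\le e^{(A+C)d}.$$

The squared moduli of the Hermite coefficients of $e^{i\langle x,Y\rangle}$ form the law of independent Poisson variables $\nu_j$ with means $x_j^2$. Under this law, $\mathbb E\exp(\sum w_j\nu_j)\le e^{Ad}$, so $\mathbb P(\nu\notin\mathcal K)\le e^{-d}$. The bound $|x|$ holds because $0\in\mathcal K$. □

We need two more facts.

**(F1)** An ellipsoid with semiaxes $a_1\ge a_2\ge\cdots$ and $a_{l+1}\le\eta$ contains a $2\eta$-net of size at most $C^l\prod_{j\le l}(1+a_j/\eta)$. To obtain it, discard the coordinates after the $l$th and round the others towards zero to multiples of $\eta/\sqrt l$. A volume comparison gives the count, and the points can be listed coordinate by coordinate.

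**(F2)** Given a fixed number of real quadratic equations in $D$ unknowns, one can find a solution, or decide that there is none, in $D^{O(1)}$ operations (Grigoriev and Pasechnik, 2005). Squared slack variables extend this to inequalities.

**Proof of Theorem 3.1.** Let $d$ be large, $D=d^4$ and $\mathcal H_D=\operatorname{span}(\phi_1,\dots,\phi_D)$. Until Step 4, suppose that any requested expectation $\mathbb Eg(W)$ with $\int g^2dG\le1$ is supplied with error at most $e^{-C_0d}$, for a large constant $C_0$.

Suppose that a unit vector $\alpha_0\in\mathcal H_D$ satisfies $\|\alpha_0-\phi_{\rm R}\|\le r$, for a suitable sign of $\phi_{\rm R}$, where

$$\varepsilon_0^{-1}d^{-(a+1)/2}\le r\le2.$$

We shall find, in $e^{Cd}$ operations, a unit vector of $\mathcal H_D$ within $r/2$ of $\pm\phi_{\rm R}$. The small constant $\varepsilon_0$ is chosen last, and the constants in Steps 1–3 do not depend on it. Put $\varepsilon=\varepsilon_0r^2$, so that

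$$\varepsilon\ge d^{-a-1},\qquad r^2d^{-a}\le d\varepsilon^2. \tag{A.3}$$

*Step 1: reduction to a list.* Let $J(\alpha)=\mathbb P(\langle\alpha,W\rangle>1)$ and $\alpha^*=\phi_{\rm R}/(m_0\sigma_*)$. Then $J(\alpha^*)=(1-p)/2$, and both $\|\alpha^*\|$ and $|\alpha^*|_\Gamma$ lie in $[c,C]$. We run the construction below for every $\ell_0\in\varepsilon\mathbb Z\cap[0,C]$, and analyse a value with $\|\alpha^*\|\le\ell_0\le\|\alpha^*\|+\varepsilon$. Define

$$\mathcal B=\{\alpha\in\mathcal H_D:\|\alpha-\ell_0\alpha_0\|\le Cr\},\qquad\mathcal C=\{\alpha\in\mathcal B:\|\alpha\|\le\ell_0\}.$$

The projection $\alpha^\circ$ of $\alpha^*$ on $\mathcal H_D$ belongs to $\mathcal C$, and $|\alpha^\circ-\alpha^*|_\Gamma\le Cd^{-2a}\le\varepsilon$. In particular, $|\alpha^\circ|_\Gamma\ge2c_2$ for a constant $c_2>0$.

Call $\alpha\in\mathcal C$ *good* if $|J(\alpha)-J(\alpha^\circ)|\le C\varepsilon$. By Lemma A.1(c) and the lower bound on the density of $W$, a good point has $m_0\sigma(\alpha)=1+O(\varepsilon)$. Since $\|\alpha\|\le\|\alpha^*\|+\varepsilon$, it satisfies $\sigma(\alpha/\|\alpha\|)\ge\sigma_*-C\varepsilon$.

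It is therefore enough to list $e^{Cd}$ vectors, one of which is good. Indeed, the scale of each normalized vector can be estimated to within $C\varepsilon$ from the distribution function of the corresponding projection of $W$ on a grid of mesh $\varepsilon$. By (2), the vector with the largest estimate is within $C\sqrt\varepsilon$ of $\pm\phi_{\rm R}$. This is at most $r/2$ when $\varepsilon_0$ is small.

*Step 2: a local seminorm.* Represent $\alpha\in\mathcal H_D$ by $v=\boldsymbol\Gamma^{1/2}\alpha\in\mathbb R^D$, and also write $J(v)$ for $J(\alpha)$. Let $\rho_0=\max(16\varepsilon,Crd^{-a/2})$. Then $\rho_0^2\le Cd\varepsilon^2$, and we may assume that $\rho_0\le c_2/4$.

Fix a centre $\bar\alpha\in\mathcal B$ with $|\bar v|\ge c_2$, a radius $\rho\in[16\varepsilon,\rho_0]$, and a number $t$ within $2\rho$ of $|\bar v|$. Put $e=\bar v/|\bar v|$, and let $\pi$ be the projection on $e^\perp$. For $\alpha\in\mathcal B$, the vector $\pi v=\pi\boldsymbol\Gamma^{1/2}(\alpha-\bar\alpha)$ lies in a centred ellipsoid $\mathcal S\subset e^\perp$ whose $j$th semiaxis is at most $Cr\sqrt{\lambda_j}$. We use its axes as coordinates in $e^\perp$. By (A.3), there is a constant $A$ such that

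$$\sum_j(j/d)^as_j^2\le Ad\varepsilon^2,\qquad s\in\mathcal S. \tag{A.4}$$

Let $(z,Y)$ be the components along $e$ and $e^\perp$ of the first $D$ standardized scores of $W$. Partition $[-1/\varepsilon,1/\varepsilon]$, slightly enlarged, into intervals $I$ of length $\varepsilon$ with left endpoints $z_I$. Let $g_I$ be the density of the measure $\mathbb P(z\in I,Y\in\cdot)$ with respect to the standard normal law. Then $0\le g_I\le K^2\int_I\varphi$.

The Hermite coefficients of $g_I$ are $\mathbb E\{1_I(z)h_\nu(Y)\}$. Requesting those with $\nu\in\mathcal K$ gives polynomials $\widehat g_I$ with $\|\widehat g_I-\Pi_{\mathcal K}g_I\|_{L^2}\le\varepsilon^3$. Define

$$q_I=(1+|tz_I-1|/\rho)^{-2},\qquad\mathbf M=\Big(\sum_Iq_I\Big)\sum_Iq_I\mathbf M(\widehat g_I).$$

Since $\sum q_I\le C\rho/\varepsilon$ and $\|\widehat g_I\|_{L^2}\le C\varepsilon$, we have $\operatorname{tr}\mathbf M\le C\rho^2$. We claim that

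$$|J(te+s)-J(te+s')|\le C\{\varepsilon+|s-s'|_{\mathbf M}/\rho\} \tag{A.5}$$

whenever $s,s'\in\mathcal S$, $|s|=|s'|\le\rho$ and $|s-s'|\ge\rho/4$.

To prove this, let $\xi$ be an independent variable with density proportional to $\{\sin(x/6)/x\}^6$. It has a finite fourth moment, and its characteristic function vanishes outside $[-1,1]$. Put $\psi_I(x)=\mathbb P(\varepsilon\xi<tz_I+x-1)$. The variable $tz+\langle s,Y\rangle$ has a bounded density. Hence rounding $z$, discarding $|z|>1/\varepsilon$ and subtracting $\varepsilon\xi$ change $J$ by $O(\varepsilon)$. With $Y$ now standard normal, this gives

$$J(te+s)=\sum_I\mathbb E\{g_I(Y)\psi_I(\langle s,Y\rangle)\}+O(\varepsilon). \tag{A.6}$$

Fourier inversion, (A.4), Lemma A.4 and (A.3) give

$$\|(I-\Pi_{\mathcal K})\psi_I(\langle s,Y\rangle)\|_{L^2}\le\int_0^{1/\varepsilon}\frac{\min(e^{-d/2},u\rho)}{u}\,du\le2e^{-d/4}(\rho/\varepsilon)^{1/2}\le\varepsilon.$$

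There are $O(\varepsilon^{-2})$ intervals, and $\sum_I\|g_I\|_{L^2}\le K^2$. So (A.6) remains true with $\widehat g_I$ in place of $g_I$. Finally, Markov's inequality gives

$$\operatorname{var}\psi_I(\langle s,Y\rangle)\le\mathbb P(|\langle s,Y\rangle-\varepsilon\xi|\ge|tz_I-1|)\le Cq_I^2.$$

Apply Lemma A.3 to each term, and use $\sum_Iq_I|x|_{\mathbf M(\widehat g_I)}\le|x|_{\mathbf M}$. This proves (A.5).

*Step 3: the search tree.* By (F1) with $l=d$, the set $\mathcal B$ contains a $\rho_0$-net for $|\cdot|_\Gamma$ of size $e^{Cd}$. Its points, each with radius $\rho_0$, are the roots. A node $(\bar\alpha,\rho)$ has no children if $\rho<16\varepsilon$ or $|\bar v|<c_2$. Otherwise we proceed as follows.

For each $t\in\varepsilon\mathbb Z$ within $2\rho$ of $|\bar v|$, compute $\mathbf M$. Take a $2\varepsilon\rho$-net, for $|\cdot|_{\mathbf M}$, of the ball of radius $\rho$ in $e^\perp$. If $\mu_j$ are the decreasing eigenvalues of $\mathbf M$ and $l=\lceil C\rho^2/\varepsilon^2\rceil$, then $\mu_{l+1}\le\varepsilon^2$ and $\sum_{j\le l}\sqrt{\mu_j}/\varepsilon\le l$. By (F1), the net has size at most $\exp(C\rho^2/\varepsilon^2)$.

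For each net point $y$ and each $\ell\in\varepsilon\mathbb Z\cap[0,\rho]$, use (F2) to look for $\alpha\in\mathcal C$ such that

$$t\le\langle v,e\rangle\le t+\varepsilon,\qquad\ell\le|\pi v|\le\ell+\varepsilon,\qquad|\pi v-y|_{\mathbf M}\le2\varepsilon\rho. \tag{A.7}$$

If this system is feasible, one solution becomes a child, with radius $\rho/2$. A node has at most $\exp(C\rho^2/\varepsilon^2)$ children. Since $\sum_{i\ge0}4^{-i}\rho_0^2/\varepsilon^2\le Cd$, the whole construction takes $e^{Cd}$ operations.

We show that some node is good. Suppose that $|\bar\alpha-\alpha^\circ|_\Gamma\le\rho$ and $\rho\ge16\varepsilon$, as holds for at least one root. Then $\alpha^\circ$ solves one of the systems (A.7). Let $\alpha$ be the solution selected for that system, and shrink $\pi v^\circ$ and $\pi v$ to vectors $s,s'\in\mathcal S$ of length $\ell$. The points $v^\circ$ and $v$ are within $2\varepsilon$ of $te+s$ and $te+s'$, respectively, and $|s-s'|_{\mathbf M}\le C\varepsilon\rho$. There are two cases.

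- If $|s-s'|\ge\rho/4$, then $\alpha$ is good, by (A.5) and Lemma A.1(c).
- Otherwise $|\alpha-\alpha^\circ|_\Gamma\le\rho/4+4\varepsilon\le\rho/2$, and we repeat the argument at this child.

If the first case never occurs, we reach a point of $\mathcal C$ within $16\varepsilon$ of $\alpha^\circ$ in $|\cdot|_\Gamma$. It is good by Lemma A.1(c).

*Step 4: implementation.* Start with $\alpha_0=\phi_1$ and $r=2$. After $O(\log d)$ halvings the error is $O(d^{-(a+1)/2})$, and $e^{Cd}$ expectations have been requested.

Given a sample, estimate each expectation by the mean of a fresh batch. All variances are at most $K^2$. By Chebyshev's inequality, $e^{Cd}$ observations give all the required accuracies with probability at least $1-e^{-d}$. If the time bound is exceeded, return $\phi_1$. The first assertion follows with $d=\lfloor c\log n\rfloor$.

In the query model, truncate $g$ at $\pm\tau^{-1/2}$ and rescale it to $[-1,1]$. This estimates $\mathbb Eg(W)$ with error at most $(K^2+1)\tau^{1/2}$. Take $d=\lfloor c\log\min(T,1/\tau)\rfloor$. □

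### A.3. The lower bounds

Throughout this subsection the scale is a quantile scale. Put $\delta=\min\{1/2,(K-1)/(K+1)\}$, and let $P_\theta$ have density

$$f_\theta(x)=\frac{1+\delta\cos\langle\theta,x\rangle}{1+\delta\exp(-|\theta|_\Gamma^2/2)}$$

with respect to $G$. This law is symmetric and satisfies (1). We shall show that, for suitable $\theta$, its scale has a narrow peak of height of order $1/|\theta|_\Gamma$, which attracts the maximizer while preserving (2).

Call $\omega>0$ *admissible* if $\sqrt k\,m_0\omega\in-\pi/2+2\pi\mathbb Z$. Let $U$ have density proportional to $\varphi(y)(1+\delta\cos\omega y)$, and let $N$ be an independent standard normal variable. Define $B(s)$ by requiring that the squared scale of $U+sN$ equal $1+s^2+B(s)$.

**Lemma A.5.** *There are $x_0,c_1>0$ such that, for all large admissible $\omega$,*

(a) *$B$ is concave and non-increasing on $[0,x_0/\omega]$;*

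(b) *$B(s)\le B(0)-c_1/\omega+Cs^2/\omega$ for $s\ge x_0/\omega$;*

(c) *$|B(s)|\le C(1+s^2)/\omega$ for all $s$.*

**Proof.** Put $u=\omega/\sqrt{1+s^2}$ and $A=\exp\{-(\omega^2-u^2)/2\}$. The density of $V=(U+sN)/\sqrt{1+s^2}$ is proportional to $\varphi(y)(1+\delta A\cos uy)$. For an independent copy $V'$, the density of $(V-V')/\sqrt2$ is proportional to

$$\varphi(y)\Big\{1+2\delta Ae^{-u^2/4}\cos(uy/\sqrt2)+\tfrac12\delta^2A^2\big(\cos(\sqrt2uy)+e^{-u^2}\big)\Big\}.$$

Let $\delta_1=\delta$ and $\delta_2=\delta^2/2$. The distribution function of $|V|$ when $k=1$, or of $|V-V'|/\sqrt2$ when $k=2$, is therefore

$$F_s(m)=2\Phi(m)-1+2\delta_kA^k\int_0^m\varphi(t)\cos(\sqrt k\,ut)\,dt+O(e^{-\omega^2/4}). \tag{A.8}$$

Substitute $s=x/\omega$ and $m=m_0+y/(\sqrt k\,\omega)$. On compact sets of $(x,y)$, the remainder is exponentially small in $C^2$. Two integrations by parts show that the integral equals $\varphi(m)\sin(\sqrt k\,um)/(\sqrt k\,u)+O(\omega^{-2})$, also in $C^2$. Since $\sqrt k\,um=\sqrt k\,\omega m_0+y+O(1/\omega)$ and $\omega$ is admissible,

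$$\frac{\sqrt k\,\omega}{2\varphi(m_0)}\{F_s(m)-p\}\longrightarrow y-\delta_ke^{-kx^2/2}\cos y$$

in $C^2$ on compact sets. The limit has derivative at least $1/2$ in $y$. Its unique root $y(x)$ satisfies $y/\cos y=\delta_ke^{-kx^2/2}$. Thus $y(x)$ is positive and even, decreases strictly to zero on $[0,\infty)$, and has $y''(0)<0$.

Let $m(s)$ solve $F_s(m)=p$, and put $g_\omega(x)=\omega\{m^2(x/\omega)/m_0^2-1\}$. Then

$$B(s)=(1+s^2)g_\omega(\omega s)/\omega.$$

By the implicit function theorem, $g_\omega\to g:=2y/(\sqrt k\,m_0)$ in $C^2$ on compact sets. Since $B$ is even, (a) holds for small $x_0$.

For $|s|\le1$, we have $A\le e^{-x^2/4}$, and the integral in (A.8) is $O(1/\omega)$. For $|s|>1$, we have $A\le e^{-\omega^2/4}$. Hence $|g_\omega(x)|\le Ce^{-x^2/4}+Ce^{-\omega^2/8}$ for all $x$, and $g_\omega\to g$ uniformly on $\mathbb R$. This gives (c), and also (b) with $c_1=\{g(0)-g(x_0)\}/2$. □

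**Lemma A.6.** *There is $c_0>0$ with the following property. Let $\omega$ be large and admissible, and let $b\perp\phi_1$ satisfy $\|b\|^2\le c_0/\omega$. Put*

$$\vartheta=\vartheta(b)=(1-|b|_\Gamma^2)^{1/2}\phi_1+b.$$

*Then $P_{\omega\vartheta}\in\mathcal P$. Its principal direction is proportional to $\vartheta+\beta_*$, where $|\beta_*|_\Gamma\le x_0/\omega$ and $\|\beta_*\|\le C\|b\|$.*

**Proof.** Let $L=\{\beta:\langle\beta,\boldsymbol\Gamma\vartheta\rangle=0\}$. Under $P_{\omega\vartheta}$, the variable $\langle\vartheta,X\rangle$ is distributed as $U$. For $\beta\in L$, the variable $\langle\beta,X\rangle$ is normal and independent of it. Thus

$$\sigma^2(\beta)=|\beta|_\Gamma^2,\qquad\sigma^2(\vartheta+\beta)=1+|\beta|_\Gamma^2+B(|\beta|_\Gamma).$$

Lemma A.5(c) gives $\sigma_*^2=1+O(1/\omega)$. The supremum $\sigma_*$ is attained, because $\sigma$ is homogeneous and, by Lemma A.1(d), weakly continuous on the unit ball.

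Since $\|\vartheta-\phi_1\|\le2\|b\|$, every $\beta\in L$ satisfies

$$|\langle\beta,\phi_1\rangle|=|\langle\beta,\boldsymbol\Gamma(\phi_1-\vartheta)\rangle|\le2\|b\|\|\beta\|,\qquad|\langle\beta,\vartheta\rangle|\le4\|b\|\|\beta\|.$$

Put $\kappa_1=(1-\lambda_2)/5$. For $c_0\le1$ and large $\omega$, it follows that

$$\sigma_*^2\|\beta\|^2-|\beta|_\Gamma^2\ge4\kappa_1\|\beta\|^2,\qquad2\sigma_*^2|\langle\vartheta,\beta\rangle|\le\kappa_1\|\beta\|^2+C_1\|b\|^2. \tag{A.9}$$

In particular, no maximizer lies in $L$. Consider the non-positive function on $L$

$$\begin{aligned}\Psi(\beta)&=\sigma^2(\vartheta+\beta)-\sigma_*^2\|\vartheta+\beta\|^2\\&=\Psi(0)+\{B(|\beta|_\Gamma)-B(0)\}-2\sigma_*^2\langle\vartheta,\beta\rangle-\{\sigma_*^2\|\beta\|^2-|\beta|_\Gamma^2\}.\end{aligned}$$

It vanishes at some $\beta_*$. Let $L_0=\{\beta\in L:|\beta|_\Gamma\le x_0/\omega\}$, and take $c_0\le c_1/(2C_1)$. Lemma A.5 and (A.9) give

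$$\Psi(\beta)\le\begin{cases}C_1\|b\|^2-3\kappa_1\|\beta\|^2,&\beta\in L_0,\\-c_1/(2\omega)-2\kappa_1\|\beta\|^2,&\beta\notin L_0.\end{cases}$$

Hence $\beta_*\in L_0$ and $3\kappa_1\|\beta_*\|^2\le C_1\|b\|^2\le c_1/(2\omega)$, which are the stated bounds on $\beta_*$.

On the convex set $L_0$, the function $\Psi+4\kappa_1\|\cdot\|^2$ is concave, by Lemma A.5(a) and (A.9). Since $\beta_*$ maximizes $\Psi$, we get $\Psi(\beta)\le-4\kappa_1\|\beta-\beta_*\|^2$ on $L_0$. Outside $L_0$,

$$\Psi(\beta)\le-2\kappa_1(\|\beta_*\|^2+\|\beta\|^2)\le-\kappa_1\|\beta-\beta_*\|^2.$$

Let $\alpha$ and $\phi_{\rm R}$ be the normalizations of $\vartheta+\beta$ and $\vartheta+\beta_*$. Then $\|\alpha-\phi_{\rm R}\|\le2\|\beta-\beta_*\|/\|\vartheta+\beta\|$, and so

$$\sigma_*^2-\sigma^2(\alpha)\ge\kappa_1\|\alpha-\phi_{\rm R}\|^2/4.$$

The vectors $\pm\alpha$ are dense in the unit sphere, and $\kappa_1/4\ge\kappa$. This proves (2). □

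**Proof of Theorem 3.2.** We may assume that $\lambda_{d+1}>0$. Put

$$\eta=(\lambda_2\cdots\lambda_{d+1})^{1/(2d)}\{\tau^2/(16T)\}^{1/d}\le1,\qquad r=c_3\eta/\sqrt{\log(2/\tau)},$$

where $c_3$ is a small constant. In the unit ball of $\operatorname{span}(\phi_2,\dots,\phi_{d+1})$, take a maximal family $\beta_1,\dots,\beta_M$ with $|\beta_i-\beta_j|_\Gamma\ge\eta$ for $i\ne j$. Comparing volumes gives $M\ge16T/\tau^2$. Choose an admissible $\omega\in[c_0/(18r^2),c_0/(9r^2)]$, and set

$$\theta_i^\pm=\omega\,\vartheta(\pm2r\phi_2+r\beta_i).$$

By Lemma A.6, all the laws $P_{\theta_i^\pm}$ belong to $\mathcal P$, and their principal directions are within $Cr$ of $\phi_1$. Moreover, $|\langle\beta_*,\phi_2\rangle|\le C/\omega\le Cr^2$. The $\phi_2$-coordinate of the principal direction is therefore at least $r/2$ for the sign $+$, and at most $-r/2$ for the sign $-$. Consequently,

$$\operatorname{dist}\{\phi_{\rm R}(P_{\theta_i^+}),\phi_{\rm R}(P_{\theta_i^-})\}\ge r. \tag{A.10}$$

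We now apply the usual correlation argument (see Feldman et al., 2017). Fix a sign and omit it from the notation. For $i\ne j$, both $|\theta_i-\theta_j|_\Gamma$ and $|\theta_i+\theta_j|_\Gamma$ are at least $\omega r\eta$, which exceeds $2\sqrt{\log(2/\tau)}$ when $c_3$ is small. Thus

$$0\le\int\cos\langle\theta_i,x\rangle\cos\langle\theta_j,x\rangle\,dG=\tfrac12\big(e^{-|\theta_i-\theta_j|_\Gamma^2/2}+e^{-|\theta_i+\theta_j|_\Gamma^2/2}\big)\le\tau^2/4.$$

It follows that $\int f_{\theta_i}f_{\theta_j}dG\le1+\delta^2\tau^2/4$, while $\int f_{\theta_i}^2dG\le1+\delta^2$. In $L^2(G\otimes G)$, the functions $f_{\theta_i}\otimes f_{\theta_i}-1$ therefore have norms at most $1$ and pairwise inner products at most $\tau^2/2$.

Suppose that the mean of a query exceeds its mean under $G$ by more than $\tau$ for $l$ of these laws. The Cauchy–Schwarz inequality gives $l^2\tau^2\le l+l^2\tau^2/2$, so $l\le2/\tau^2$. The same holds for negative deviations.

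Let each answer be the mean under $G$ whenever this is valid, and the true mean otherwise. Fix the random seed, and consider the run in which all answers are means under $G$. For each sign, this run is invalid for at most $4T/\tau^2\le M/4$ indices. Hence, for at least $M/2$ indices, the algorithm returns the same vector under $P_{\theta_i^+}$ and $P_{\theta_i^-}$. By (A.10), its average error over the $2M$ laws is at least $r/4$. Averaging over the seed finishes the proof. □

**Proof of Theorem 3.3.** Write $r_n=R_n(\widetilde\phi)$. Let $\omega$ be the first admissible number above $C_2d^{a+1}$. For the unknown $w$ in (3), put

$$b=\frac\gamma\omega\sum_{j=1}^dw_j\lambda_{d+j}^{-1/2}\phi_{d+j},\qquad\theta=\omega\vartheta(b),\qquad\omega_0=(\omega^2-\gamma^2)^{1/2}.$$

If $C_2$ is large, then $\|b\|^2\le Cd^{a+1}/\omega^2\le c_0/\omega$. So $P_\theta\in\mathcal P$ by Lemma A.6.

Given $(Y,\Theta)$, form $X$ with standardized scores $Z_{d+j}=Y_j$ for $1\le j\le d$. Its other scores are independent standard normal variables, generated when they are read. Accept $X$ with probability

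$$\{1+\delta e^{1/2}\cos(\omega_0Z_1+\Theta)\}/2.$$

This rule does not involve $w$, and it accepts with overall probability at least $1/2$. If $\Theta$ is uniform, accepted elements have law $G$. Under (3), the acceptance probability given $X$ is $(1+\delta\cos\langle\theta,X\rangle)/2$, so they have law $P_\theta$.

Run the estimator on $n$ accepted elements, and define $\widehat x\in\mathbb R^d$ by

$$\widehat x_j=\omega_0\lambda_{d+j}^{1/2}\,\langle\widetilde\phi,\phi_{d+j}\rangle/\langle\widetilde\phi,\phi_1\rangle,$$

with $\widehat x=0$ if $|\langle\widetilde\phi,\phi_1\rangle|<1/2$. Applied to $\vartheta(b)$, this formula gives exactly $\gamma w$. Applied to $\phi_{\rm R}(P_\theta)$, it gives $\gamma w+O(1)$, because $|\beta_*|_\Gamma\le x_0/\omega$. The formula is even, and has Lipschitz constant $O(\omega d^{-a/2})$ near $\pm\phi_1$. Under (3), Markov's inequality therefore gives

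$$|\widehat x-\gamma w|^2\le C(1+d^{a+2}r_n^2) \tag{A.11}$$

with probability at least $0.9$.

On fresh pairs, the statistic $\cos(\Theta-\langle\widehat x,Y\rangle)$ has mean $0$ in the uniform case, and mean $\exp\{-(1+|\widehat x-\gamma w|^2)/2\}$ under (3).

For (a), take $n=\lceil e^{\zeta'd}\rceil$. The right side of (A.11) is then $o(d)$. Averaging the statistic over $\lceil e^{3\zeta'd}\rceil$ pairs and comparing the result with $e^{-\zeta'd}$ solves the problem in time $e^{O(\zeta'd)}$. Here $\zeta'>0$ is arbitrary.

For (b), take $n$ to be a large power of $d$. The right side of (A.11) is then bounded, and a bounded number of fresh pairs suffices. □

### A.4. The M-scale

**Proof of Theorem 4.1.** Put $\Lambda(v)=\mathbb E\chi(\langle v,X\rangle)$, and let $\Lambda_n$ be its empirical version. Since $\chi''$ is bounded and Lipschitz and $\mathbb E\|X\|^4\le C$, the function $\Lambda$ has a bounded Lipschitz Hessian.

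By Lemma A.1, $|\alpha|_\Gamma$ and $\sigma(\alpha)$ lie in $[c,C]$ on a ball of fixed radius around $\phi_{\rm R}$. On this ball, $v=\alpha/\sigma(\alpha)$ satisfies $\Lambda(v)=1/2$ and, by (1), $\langle\nabla\Lambda(v),v\rangle\ge c$. Implicit differentiation gives

$$\nabla\sigma(\alpha)=\nabla\Lambda(v)/\langle\nabla\Lambda(v),v\rangle.$$

Thus $\sigma$ also has a bounded Lipschitz Hessian there, uniformly over $\mathcal P$.

Let $\mathbf H=\nabla^2\sigma(\phi_{\rm R})$. Maximality and homogeneity give $\nabla\sigma(\phi_{\rm R})=\sigma_*\phi_{\rm R}$ and $\mathbf H\phi_{\rm R}=0$. Expanding (2) gives $\mathbf H\le(\sigma_*-\kappa/\sigma_*)I$ on $\phi_{\rm R}^\perp$.

The population version of (4) fixes $\phi_{\rm R}$. Its derivative there vanishes along $\phi_{\rm R}$, and equals $(I+h\mathbf H)/(1+h\sigma_*)$ on $\phi_{\rm R}^\perp$. For small $h$, this has norm at most $1-2ch$. The population map is therefore a contraction with factor $1-ch$ on a ball around $\phi_{\rm R}$ whose radius does not depend on $P$.

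Now let $\Delta_n=\sup_{\|v\|\le C}\|\nabla\Lambda_n(v)-\nabla\Lambda(v)\|$. For $\|u\|,\|u'\|\le1$,

$$|\chi'(\langle v,x\rangle)\langle u,x\rangle-\chi'(\langle v',x\rangle)\langle u',x\rangle|\le C\|x\||\langle v-v',x\rangle|+C|\langle u-u',x\rangle|.$$

Symmetrization with standard normal multipliers $N_i$ and the Sudakov–Fernique inequality yield

$$\mathbb E\Delta_n\le\frac Cn\,\mathbb E\Big\{\Big\|\sum_iN_i\|X_i\|X_i\Big\|+\Big\|\sum_iN_iX_i\Big\|\Big\}\le\frac C{\sqrt n}.$$

Since $\Lambda_n(0)=\Lambda(0)$, we also have $|\Lambda_n(v)-\Lambda(v)|\le C\Delta_n$ for $\|v\|\le C$. When $\Delta_n$ is below a small constant, it follows that $s_n=\sigma+O(\Delta_n)$, and then that $\nabla s_n=\nabla\sigma+O(\Delta_n)$, uniformly on the ball.

Outside an event of probability $O(n^{-1/2})$, $\Delta_n$ is that small and, by (A.2), the starting point lies in the ball, for a suitable sign of $\phi_{\rm R}$. The iterates $\alpha_l$ then stay in the ball and satisfy

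$$\|\alpha_{l+1}-\phi_{\rm R}\|\le(1-ch)\|\alpha_l-\phi_{\rm R}\|+Ch\Delta_n.$$

After $\lceil\log^2n\rceil$ steps, the error is at most $C\Delta_n+O(1/n)$. Taking expectations completes the proof. □
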